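# Rate versus Interaction on the Adversarial Wiretap Channel with Public Discussion

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an adversarial wiretap channel, an unbounded adversary reads a fraction $\rho_r$ of the symbols and corrupts a fraction $\rho_w$, touching at most a fraction $\rho$ in all. Wang and Safavi-Naini showed that with public discussion the secrecy rate is at most $1-\rho$, and that three messages approach this rate when the alphabet grows with the block length.

We determine the next term of the capacity when $\rho<\min(1,\rho_r+\rho_w)$. Suppose that the parties take $m\ge2$ turns on a fixed schedule, each with a bounded number of messages, and that secrecy and decoding errors vanish with the block length. Over the alphabet $\mathbb F_2^u$, as $q=2^u$ grows, the capacity is
$$1-\rho-(\mu+o(1))\frac{\log^{(m)}q}{\log q},\qquad \mu=\min(\rho_r+\rho_w-\rho,\;1-\rho),$$
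where $\log^{(m)}$ is the $m$-fold logarithm. This holds for every such $m$ if both parties may use the wiretap channel, and for odd $m$ if only the sender may. A rate within $O(1/\log q)$ of $1-\rho$ requires $\log^*q-O(1)$ messages, and $\log^*q+O(1)$ messages achieve it with perfect secrecy. Our bounds also answer the question of Wang and Safavi-Naini about two-way use of the channel.

## 1 Introduction

Wyner [19] showed that channel noise can replace a shared key as a source of secrecy. Ozarow and Wyner [13] let the eavesdropper choose which symbols she sees. On the adversarial wiretap (AWTP) channel of Wang and Safavi-Naini [17], she also chooses symbols to corrupt. A single transmission then has rate at most $\max(0,1-\rho_r-\rho_w)$.

In [18] the same authors added a free, authenticated public discussion (PD) channel. They proved that the $\epsilon$-secrecy capacity over an alphabet of size $q$ is at most
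$$1-\rho+2\epsilon\Big(1+\log_q\frac1\epsilon\Big)+2\epsilon n,$$
where $n$ is the number of public bits. They showed that three messages are necessary when $\rho_r+\rho_w\ge1$, and gave a three-message protocol whose rate approaches $1-\rho$.

**Motivation.** For $\epsilon=0$ this bound depends on neither the alphabet nor the amount of interaction, and the matching protocol needs an alphabet that grows with the block length. It is therefore open how much of the rate $1-\rho$ is available on a given alphabet, and whether messages after the third are useful. In addition, [18] asks for rate and round bounds when Bob may also send over the AWTP channel.

### 1.1 Our work

**Model and definitions.** We use the model of [18] and allow the AWTP channel to be two-way. A *turn* is a maximal sequence of consecutive messages from one party. The *loss* of a rate $\mathsf R$ is $(1-\rho-\mathsf R)\log q$ bits per symbol. Throughout, $\rho<\min(1,\rho_r+\rho_w)$. This includes the main case of [18], $\rho_r+\rho_w\ge1$, in which $\mu=1-\rho$. The block length tends to infinity first, with the alphabet fixed and the number of messages bounded.

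**Bounds.** For fixed $m\ge2$, every $m$-turn protocol family with vanishing errors has loss at least
$$\mu\big(\log^{(m)}q-\log^{(m+1)}q\big)-O(1).$$
This follows from Theorem 1, which holds for every alphabet, for public messages of any length, and for repeated use of the AWTP channel in both directions. In particular, bounded loss requires $\log^*q-O(1)$ turns. We also extend the three-message lower bound to the two-way channel (Theorem 2).

The proof tracks how unsure each party is about which symbols were corrupted. At a high rate, this uncertainty can fall by only one exponential per turn. Whatever remains after Alice's last turn costs $\log q$ bits per symbol concerned.

**Construction.** Over $\mathbb F_2^u$ we achieve loss $\mu\log^{(m)}q+O(1)$ in $m$ turns, with exponentially small errors (Theorem 3). For odd $m$, only Alice uses the AWTP channel. The two bounds agree in their leading constant (Theorem 4). One further message gives perfect secrecy. Decoding is by exhaustive search, and we make no claim about running time.

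### 1.2 Relation with SMT-PD

In secure message transmission with public discussion (SMT-PD) [7,16], the symbols travel on $N$ wires, of which a fraction $\rho$ are corrupted. Our results apply to protocols that use the wires in a single round. They relate the number of rounds to the number of bits sent on each wire.

### 1.3 Related Work

Public discussion as a resource for secrecy is due to Maurer [11] and to Ahlswede and Csiszár [1]. Safavi-Naini and Wang [14] proved the bound $1-\rho$ for key agreement over a two-way AWTP channel, and over a one-way channel with PD. Hayashi, Tyagi and Watanabe [9] proved a strong converse for degraded wiretap channels with public feedback. None of these bounds depends on the number of rounds. What is new in Theorem 1 is its dependence on $m$, rather than on $\epsilon$.

Iterated logarithms are known in the communication complexity of multiple equality tests, through Sağlam and Tardos [15] and Brody et al. [4]; see also [10]. Our construction borrows their use of increasingly long hashes, which goes back to Feder et al. [6]. Those works bound the number of bits communicated, as do the round separations for key generation in [2,8]. Here public bits are free, and nobody is required to find the corrupted positions, so we need a different lower bound argument.

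Our argument develops the device in [18] of exchanging corrupted and untouched positions, which is used there to rule out two messages. We perform the exchange one position at a time with the Metropolis rule [12], and this lets it survive interaction.

### 1.4 Organization

Sections 2 and 3 define the channels and the protocols. Section 4 contains the bounds and Section 5 the construction. Section 6 treats SMT-PD, and Section 7 lists what remains open. The lemmas are proved in the appendix.

## 2 Preliminaries

Logarithms are in base two, and $\log^*q$ is the least $j$ with $\log^{(j)}q\le1$. We write $\mathsf H$ for entropy, including binary entropy, and $\mathbf{SD}$ for statistical distance. The *weight* of a word is the number of its nonzero symbols, and $z^+=\max(z,0)$.

### 2.1 Channel Models

The alphabet $\Sigma$ is a finite abelian group of size $q\ge2$. We fix parameters with
$$\max(\rho_r,\rho_w)\le\rho<\min(1,\rho_r+\rho_w)$$
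and put
$$a=\rho-\rho_w,\quad b=\rho_r+\rho_w-\rho,\quad c=\rho-\rho_r,\quad d=1-\rho,\quad \mu=\min(b,d).$$
Thus $a+b+c+d=1$ and $0<\mu\le\frac12$.

**Definition 1.** When a word of length $n$ is sent over the *AWTP channel*, Eve adaptively reads at most $\rho_rn$ positions and adds errors to at most $\rho_wn$ positions. The union of the two sets has size at most $\rho n$. She may choose new sets for each word.

As in [14], the three budgets are upper limits.

**Definition 2.** The *PD channel* delivers a message from either party unchanged, and shows it to Eve.

## 3 AWTP-PD Protocol

Alice holds a message $M\in\mathcal M$. The parties have independent private coins, drawn from finite sets. In each *message round*, one party sends one message over one channel. The order of senders and channels, and the lengths of the AWTP words, are fixed in advance. The total length of these words is $N$. A protocol is *one-way* if only Alice uses the AWTP channel; a *two-way* protocol has no such restriction.

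**Definition 3.** An *$(\epsilon,\delta)$-protocol* satisfies two conditions against every adversary.

1. *Secrecy:* Eve's views for any two messages have statistical distance at most $\epsilon$.
2. *Reliability:* for every message, Bob outputs it with probability at least $1-\delta$.

**Definition 4.** A *family* is a sequence of protocols over one alphabet, with $N\to\infty$ and a bounded number of message rounds. Its *rate* is $\liminf \log|\mathcal M|/(N\log q)$. The capacities $\mathsf C_m$ and $\mathsf C_m^{\leftrightarrow}$ are the suprema of the rates of one-way and two-way families with at most $m$ turns and $\epsilon,\delta\to0$.

## 4 Bounds on $(\epsilon,\delta)$-Protocols

### 4.1 Upper Bound on Rate

Put $\kappa_1=\log q$, and let $\kappa_{j+1}$ be the positive solution of
$$\kappa_{j+1}2^{\kappa_{j+1}}=\mu\kappa_j .$$
Taking logarithms shows, by induction, that $\kappa_j\sim\log^{(j)}q$ as $q\to\infty$. Substituting this back gives, for fixed $m\ge2$,
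$$\kappa_m=\log^{(m)}q-\log^{(m+1)}q+O(1).\tag{1}$$

**Theorem 1.** *Let $m\ge1$ and $\epsilon+\delta<1$. The rate of a family of two-way $(\epsilon,\delta)$-protocols with at most $m$ turns satisfies*
$$(1-\epsilon-\delta)\,\mathsf R\le1-\rho-\frac{(\mu\kappa_m-2)^+}{\log q}.$$
*For one-way protocols and even $m$, $\kappa_m$ may be replaced by $\kappa_{m-1}$.*

The proof has three steps. Step 1 fixes a random attack and shows that the untouched symbols must look nearly uniform to Eve. Step 2 defines the ambiguity of a party and bounds how fast it can fall. Step 3 iterates this bound.

*Notations.* Number the turns so that Alice's last turn is turn $m$, adding empty turns at the start if necessary. The proof allows any public conversation before turn 1. In a one-way protocol with $m$ even, turn 1 is Bob's and is public, so the second statement follows by renumbering.

Let $M$ be uniform. Let $R_A$ consist of $M$ and Alice's coins, and let $R_B$ be Bob's coins. At the end of a given turn, $F$ is the public transcript so far, and $X,Y$ are the AWTP symbols held so far by Alice and Bob, whether sent or received. We call $(X,F)$ and $(Y,F)$ their *records*. A subscript such as $X_S$ omits positions that have not yet been sent.

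*Proof.* **Step 1.** Fix $0<\gamma<1$ and put $\theta=(1-\gamma)\mu$. Before the protocol starts, Eve gives each position $i\in[N]$ an independent type $T_i$, with law $\pi_i$. In words of length at least $\sqrt N$ the types are as follows.

| Type | Probability | Eve's action |
|---|---|---|
| $\mathsf a$ | $(1-\gamma)a$ | reads |
| $\mathsf b$ | $(1-\gamma)b$ | reads, and adds a uniform error |
| $\mathsf c$ | $(1-\gamma)c$ | adds a uniform error |
| $\mathsf d$ | $d+\gamma\rho$ | none |

The $O(\sqrt N)$ positions in shorter words all have type $\mathsf d$. By the law of large numbers, $T$ respects all budgets with probability $1-o(1)$. Against this attack the protocol therefore has errors $\epsilon'=\epsilon+o(1)$ and $\delta'=\delta+o(1)$, where Eve's view includes $T$.

Write $\mathsf{ad}(\tau)$ for the set of positions of type $\mathsf a$ or $\mathsf d$ in a type vector $\tau$, and similarly for other types. Put $D=\mathsf d(T)$ and
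$$L=\mathbb E|D|\log q-(1-\epsilon'-\delta')\log|\mathcal M|+2 .\tag{2}$$

At the end of any turn, the probability that $(R_A,R_B,X,Y,F,T)=(r,s,x,y,f,\tau)$ is
$$\alpha(r,x,f)\,\beta(s,y,f)\prod_{i\le N}\pi_i(\tau_i)\prod_{i\text{ sent}}K_{\tau_i}(x_i,y_i).\tag{3}$$
Here $K_{\mathsf a}=K_{\mathsf d}=\mathbf 1[x_i=y_i]$ and $K_{\mathsf b}=K_{\mathsf c}=1/q$, whichever party sent position $i$. The factor $\alpha(r,x,f)$ equals $\Pr[R_A=r]$ if Alice, given $r$ and the incoming messages in $(x,f)$, produces the outgoing ones. Otherwise it is zero. The factor $\beta$ is defined likewise for Bob. Two facts can be read off (3).

- **(P1)** Given $(T,X_{\mathsf{ad}(T)},F)$, the pairs $(R_A,X)$ and $(R_B,Y)$ are independent.
- **(P2)** Given Alice's record, $R_A$ is independent of $T$. The same holds for Bob and $R_B$.

**Lemma 1.** *At the end of turn $m$,*
$$\mathsf H(M\mid T,X_{\mathsf{ab}(T)},Y_{\mathsf{ab}(T)},F)\ge(1-\epsilon')\log|\mathcal M|-1,\tag{4}$$
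$$\mathsf H(M\mid T,X_{\mathsf{ad}(T)},F)\le\delta'\log|\mathcal M|+1.\tag{5}$$
*At the end of any turn $t\le m$, with $D_t$ the part of $D$ sent so far,*
$$\mathsf H(X_{D_t}\mid T,X_{\mathsf{ab}(T)},F)\ge\mathbb E|D_t|\log q-L,\tag{6}$$
*and the same holds with $Y$ in place of $X$. In particular $L\ge0$.*

The proof is in Appendix A.1.

**Step 2.** For a record $V$, define
$$\phi_i(V)=\sum_{v,\tau_{-i}}\ \min_{s\in\{\mathsf b,\mathsf d\}}\Pr[V=v,\ T_{-i}=\tau_{-i},\ T_i=s],\qquad \phi(V)=\sum_{i\le N}\phi_i(V),$$
where $T_{-i}$ omits position $i$. We call $\phi(V)$ the *ambiguity* of the party holding $V$. The term $\phi_i$ measures that party's inability to distinguish $T_i=\mathsf b$ from $T_i=\mathsf d$, even when told all the other types. The next lemma turns these separate uncertainties into one simultaneous change of many types.

**Lemma 2.** *From $(V,T)$ and fresh coins one can generate $T=T^0,T^1,\dots,T^N=T'$ such that:*

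1. *$T^i$ equals $T^{i-1}$, except possibly for a change between $\mathsf b$ and $\mathsf d$ at position $i$;*
2. *each $(V,T^i)$ has the same law as $(V,T)$;*
3. *each of the changes $\mathsf b\to\mathsf d$ and $\mathsf d\to\mathsf b$ occurs at position $i$ with probability $\phi_i(V)$.*

We use it twice: to pass ambiguity from one party to the other, and to charge Alice for her final ambiguity.

**Lemma 3.** *If one party has ambiguity $\phi>0$ at the end of a turn $t\le m$, then the other has ambiguity at least $\theta\phi\,2^{-(L+2N)/\phi}$.*

**Lemma 4.** *At the end of turn $m$, Alice's ambiguity is at most $(L+N)/\log q$.*

These lemmas are proved in Appendices A.2–A.4.

**Step 3.** Let $\Phi_t$ be the ambiguity of the speaker of turn $t$ at the end of that turn. By (P2), what a party sends in its own turn is independent of $T$ given its previous record. Its ambiguity thus does not change during that turn. Before turn 1 the records are independent of $T$, so
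$$\Phi_1=\sum_i\min\big(\pi_i(\mathsf b),\pi_i(\mathsf d)\big)\ge(\theta-o(1))N .$$

Put $z_t=(L+2N)/\Phi_t$. Lemmas 3 and 4 give
$$\theta z_{t+1}\le z_t2^{z_t}\quad(t<m),\qquad z_m\ge\log q .$$
Hence $z_1\ge\kappa_m^\theta$, where $\kappa_m^\theta$ is defined like $\kappa_m$ with $\theta$ in place of $\mu$. Together with $L\ge0$, this gives
$$L/N\ge(\theta\kappa_m^\theta-2)^+-o(1).$$
On the other hand, (2) gives
$$L/N\le\big(d+\gamma-(1-\epsilon-\delta)\mathsf R\big)\log q+o(1).$$
Let $N\to\infty$ and then $\gamma\to0$. ∎

### 4.2 Lower Bound on Message Round Complexity

**Theorem 2.** *The following hold for two-way protocols.*

1. *A family with vanishing errors and loss at most $\Lambda$, where $\Lambda\ge0$, has at least $\log^*q-\log^*(4(\Lambda+2)/\mu)$ turns.*
2. *Let $\rho_r+\rho_w\ge1$, and let $an,bn,cn$ be integers for each word length $n$. Then a protocol with at most two message rounds has $\epsilon+\delta\ge1-1/|\mathcal M|$.*

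*Proof.* (1) With $m$ turns, Theorem 1 gives $\kappa_m\le z_0:=(\Lambda+2)/\mu$. For $z\ge2/\mu$ we have $4z2^z/\mu\le2^{4z}$. So $4\log q$ is at most the result of applying $z\mapsto2^z$ to $4z_0$ a total of $m-1$ times. Hence $\log^*q\le m+\log^*(4z_0)$.

(2) We use the simulation argument familiar from [5,16]. Delete any message of Bob that follows Alice's last message. What remains is at most one message of Bob, followed by messages of Alice.

Suppose Bob sends an AWTP word of length $n$. Split its positions into sets $S^a,S^b,S^c,S^d$ of sizes $an,bn,cn,dn$. Since $b\ge d$, there is a set $S^*\subseteq S^b$ of size $dn$. Sample two copies of Bob that send the same symbols on $S^a$ and are independent given those symbols.

Give Alice the first copy's symbols on $S^a\cup S^d$, the second copy's on $S^*$, and uniform symbols elsewhere. Give the second copy Alice's public messages and her AWTP words, with the last $\rho_w$ fraction of each word replaced by uniform symbols.

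We can regard the second copy as the real Bob. Eve then reads $S^a\cup S^d$, simulates the first copy, writes outside $S^a\cup S^*$, and adds noise to Alice's words. This is within her budgets, so the second copy outputs $M$ with probability at least $1-\delta$.

We can also regard the first copy as real. Eve then reads $S^a\cup S^*$, writes on $S^b\cup S^c$, and reads the first $1-\rho_w\le\rho_r$ fraction of each of Alice's words. She can run the second copy herself. For uniform $M$, secrecy therefore gives $1-\delta\le\epsilon+1/|\mathcal M|$.

If Bob's message is public or absent, take the two copies independent given that message and argue in the same way. ∎

## 5 A Protocol with Asymptotically Optimal Loss

As in [16,18], one party sends a random word, hashes expose corrupted symbols, and a key is extracted from the rest. We begin with short hashes. Later hashes are longer, but few errors remain by then, so short syndromes of them suffice.

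Let $\Sigma=\mathbb F_2^u$ and $m\ge2$. Define
$$k_m=u,\qquad k_j=\lceil2\log k_{j+1}\rceil\quad(2\le j<m),\qquad k_1=\lceil\log k_2\rceil .$$
Assume that $k_2\ge8$ and $du>\mu k_1+11$. The message has $\ell=\lfloor(du-\mu k_1-11)N\rfloor$ bits.

### 5.1 Hash Functions and Syndromes

The hash $h_j$ applies to each position $i$ an independent, uniformly random linear surjection $h_{j,i}:\mathbb F_2^u\to\mathbb F_2^{k_j}$. A fixed nonzero symbol is mapped to zero with probability at most $2^{-k_j}$. The last hash $h_m$ is invertible.

Put $\eta_1=\rho_w$ and $\eta_j=2^{-k_{j-1}}$ for $j\ge2$. Let $B_j$ be the number of words in $(\mathbb F_2^{k_j})^N$ of weight at most $\eta_jN$. The syndrome map $G_j$ is a uniformly random linear map from $(\mathbb F_2^{k_j})^N$ to $\mathbb F_2^{s_j}$, where $s_j=\lceil\log B_j+\eta_jN\rceil$.

**Lemma 5.** *We have $s_1\le(\rho_wk_1+2)N+1$ and $\sum_{j\ge2}s_j\le5N+m$.*

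### 5.2 Randomness Extractor

For privacy amplification [3] we use a uniformly random linear map $\mathsf{Ext}:\Sigma^N\to\mathbb F_2^\ell$. Its restriction to a fixed subspace of dimension at least $\ell+2N$ fails to be onto with probability at most $2^{-2N}$. This is a union bound over the nonzero linear functionals on $\mathbb F_2^\ell$.

### 5.3 The Protocol

> **Round 0 (AWTP).** One party sends a uniformly random word. Alice now holds $x$ and Bob holds $y$, where $e=x+y$ is Eve's error vector. These are their initial *current words*.
>
> **Round $j=1,\dots,m$ (PD).** The speaker is Alice if $m-j$ is even, and Bob otherwise.
>
> - The speaker draws $h_j$ and $G_j$, and sends them with the value of $G_jh_j$ on his or her current word.
> - The listener subtracts the value on his or her own current word. Let $v_j$ be the lexicographically first word of weight at most $\eta_jN$ that $G_j$ maps to this difference, or $0$ if there is none.
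> - If $j<m$, the listener announces the support of $v_j$ at the start of the next message. Both parties *discard* these positions by setting them to zero in their current words.
>
> **Encryption (part of round $m$).** With the maps and discarded sets fixed, let $A$ be the linear map from $x$ to Alice's $m$ syndromes. Let $P$ set all discarded positions to zero. For $U\subseteq[N]$ put
> $$V_U=\{Pz:\ z\text{ is supported in }U,\ Az=0\}.$$
> Alice draws and sends $\mathsf{Ext}$, and makes two tests.
>
> - **(T1)** The kernel of $G_1$ has no nonzero word of weight at most $\rho_wN$.
> - **(T2)** $\mathsf{Ext}$ maps every $V_U$ of dimension at least $\ell+2N$ onto $\mathbb F_2^\ell$.
>
> If both tests pass, she also sends $M+\mathsf{Ext}(Px)$.
>
> **Decoding.** Bob subtracts $\mathsf{Ext}(Py+h_m^{-1}(v_m))$ from this ciphertext.

**Lemma 6.** *With probability $1-2^{-\Omega(N)}$, each $v_j$ is the hash of the difference of the current words, both tests pass, and Bob outputs $M$.*

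**Lemma 7.** *For large $N$, the protocol has secrecy error $2^{-\Omega(N)}$. A variant with $m+2$ message rounds has perfect secrecy and decoding error $2^{-\Omega(N)}$. If $m=2$ and $\rho_r+\rho_w\ge1$, so does a variant with three message rounds.*

Lemmas 5–7 are proved in Appendix B.

**Theorem 3.** *Under the assumptions of this section, the rate $1-\rho-(\mu k_1+11)/u$ is achieved with $\delta=2^{-\Omega(N)}$ in each of the following ways.*

1. *With $\epsilon=2^{-\Omega(N)}$ and $m+1$ message rounds. The protocol can be taken to have $m$ turns or to be one-way, and both if $m$ is odd.*
2. *With $\epsilon=0$, one-way, and $m+2$ message rounds.*
3. *With $\epsilon=0$, one-way, and three message rounds, if $m=2$ and $\rho_r+\rho_w\ge1$.*

*Proof.* Apply Lemmas 6 and 7. For $m$ turns, let the speaker of round 1 send the word in round 0. For a one-way protocol, let Alice send it. These choices coincide when $m$ is odd. ∎

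**Theorem 4.** *Fix $m\ge2$, let $\Sigma=\mathbb F_2^u$, and let $q=2^u\to\infty$. Then*
$$\mu\big(\log^{(m)}q-\log^{(m+1)}q\big)-O(1)\ \le\ (1-\rho-\mathsf C_m^{\leftrightarrow})\log q\ \le\ \mu\log^{(m)}q+O(1).$$
*For odd $m$, the same bounds hold for $\mathsf C_m$, for $\mathsf C_{m+1}$, and for the one-way capacity with at most $m+1$ message rounds and vanishing errors.*

*Proof.* The left inequality follows from Theorem 1 and (1), since a protocol has no more turns than message rounds. For the right inequality, $k_2=\Theta(\log^{(m-1)}q)$, so $k_1=\log^{(m)}q+O(1)$. Now apply Theorem 3(1). ∎

**Corollary 1.** *Over $\mathbb F_2^u$ with $(1-\rho)u>13$, a one-way family with $\log^*q+O(1)$ message rounds achieves rate $1-\rho-13/\log q$ with perfect secrecy and vanishing decoding error.*

*Proof.* Take the largest $m$ with $k_2\ge8$. Then $\lceil2\log k_2\rceil\le7$, so $k_1\le4$ and the loss is at most $4\mu+11\le13$. For $3\le j<m$ we have $k_j\ge12$ and $k_{j+1}>2^{(k_j-1)/2}$, which give $k_{j+1}/4\ge2^{k_j/4}$. Thus $m\le\log^*q+O(1)$, and Theorem 3(2) applies. ∎

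By Theorem 2(1), this number of message rounds is optimal up to an additive constant depending on $\mu$.

## 6 AWTP-PD Protocols and SMT-PD

Consider SMT-PD protocols that use the $N$ wires in one round only, with $u$ bits on each wire. Eve reads and replaces the contents of at most $\rho N$ wires while they are in transit, where $0<\rho<1$. Under the correspondence in [18], this is an AWTP channel with $\rho_r=\rho_w=\rho$, so $\mu=\min(\rho,1-\rho)$.

**Corollary 2.** *For such protocols with a fixed number $r\ge3$ of rounds and vanishing errors, the least loss lies between $(\mu-o(1))\log^{(r-1)}u$ and $\mu\log^{(r-2)}u+O(1)$ as $u\to\infty$. Bounded loss requires $\log^*u-O(1)$ rounds, and $\log^*u+O(1)$ rounds suffice.*

*Proof.* Each round has one sender, so there are at most $r$ turns. The attack in Theorem 1 ignores the public messages, so the order of channels within a round is irrelevant. Theorems 1 and 2(1) therefore apply. For the constructions, give each message in Theorem 3 and Corollary 1 its own round. ∎

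**Comparison with known results.** Table 1 lists one-way protocols for $\rho_r+\rho_w\ge1$, which for wires means $\rho\ge\frac12$. The bound in [18] implies only that the loss is nonnegative.

*Table 1. Loss in bits per symbol, with $d=1-\rho$. Lower-order terms in $q$ are omitted.*

| Protocol | Message rounds | Secrecy | Loss achieved | Loss necessary |
|---|---|---|---|---|
| [18] | 3 | perfect | over $2d\log N$ | – |
| Theorem 3(3) | 3 | perfect | $d\log^{(2)}q$ | $d\log^{(3)}q$ |
| Theorem 3(1) | 4 | statistical | $d\log^{(3)}q$ | $d\log^{(3)}q$ |
| Theorem 3(1) | even $r\ge4$ | statistical | $d\log^{(r-1)}q$ | $d\log^{(r-1)}q$ |
| Corollary 1 | $\log^*q+O(1)$ | perfect | at most 13 | – |

## 7 Conclusion

When $\rho<\min(1,\rho_r+\rho_w)$, three messages approach the rate $1-\rho$, and further interaction governs how quickly they do so as the alphabet grows. Over $\mathbb F_2^u$ and with vanishing errors, we determined this second term and its constant as a function of the number of turns.

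Two finer questions remain. If one counts message rounds instead of turns, and their number $r\ge3$ is odd, we only place the one-way loss between about $\mu\log^{(r)}q$ and $\mu\log^{(r-1)}q$. We also do not know whether perfect secrecy needs the extra message that we spend on it.

## A Proofs for Section 4

### A.1 Proof of Lemma 1

Let $Z=(T,X_{\mathsf{ab}(T)},Y_{\mathsf{ab}(T)},F)$ at the end of turn $m$. Eve knows $Z$, because she knows both the symbols she read and the errors she added.

By secrecy, $\mathbf{SD}((M,Z),(M^*,Z))\le\epsilon'$ for a uniform $M^*$ independent of $Z$. Couple them, given $Z$, so that $\Pr[M\ne M^*]\le\epsilon'$. By Fano's inequality,
$$\log|\mathcal M|=\mathsf H(M^*\mid Z)\le\mathsf H(M\mid Z)+1+\epsilon'\log|\mathcal M|.$$
This is (4).

By (P1), adding $(R_B,Y)$ to the conditioning in (5) does not change the entropy. Bob's output is a function of $(R_B,Y,F)$, so Fano's inequality gives (5).

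The pair $(Z,X_{D_m})$ determines $(T,X_{\mathsf{ad}(T)},F)$. Subtracting (5) from (4) therefore yields
$$\mathsf H(X_{D_m}\mid Z)\ge\mathsf H(M\mid Z)-\mathsf H(M\mid Z,X_{D_m})\ge\mathbb E|D|\log q-L .$$
Dropping the symbols outside $D_t$ costs at most $\mathbb E|D\setminus D_t|\log q$. The conditioning in (6) is a function of $Z$, so (6) follows. The same argument applies to $Y$, since $X_D=Y_D$. ∎

### A.2 Proof of Lemma 2

Write $p(v,\tau)=\Pr[V=v,T=\tau]$. At step $i$, let $\tau=T^{i-1}$. If $\tau_i\in\{\mathsf b,\mathsf d\}$, let $\tilde\tau$ have the other of these types at position $i$, and move to $\tilde\tau$ with probability $\min(1,p(V,\tilde\tau)/p(V,\tau))$. Otherwise do nothing.

Suppose $(V,T^{i-1})$ has law $p$. The mass moved from $(v,\tau)$ to $(v,\tilde\tau)$ is $\min(p(v,\tau),p(v,\tilde\tau))$, and the same mass moves back. The law is thus preserved. Summing these masses gives the third claim. ∎

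### A.3 Proof of Lemma 3

The statements (3) and (6) are symmetric in the parties, so assume $\phi=\phi(X,F)$.

*Bob's ambiguity at one position.* Let $i$ be a sent position. Its *context* under $(x,f,\tau)$ is
$$\omega=(i,\ \tau_{-i},\ x_{\mathsf{ad}(\tau)\setminus\{i\}},\ f).$$
For $\sigma\in\Sigma$, let $A_\omega(\sigma)$ be the sum of $\alpha(r,\tilde x,f)$ over all $r$ and all $\tilde x$ that agree with the symbols in $\omega$ and have $\tilde x_i=\sigma$. Let $p_\omega$ be $A_\omega$ normalized to a distribution on $\Sigma$, or uniform if $A_\omega=0$.

Fix $y,f,\tau_{-i}$. These determine $\omega$, because $x$ and $y$ agree at positions of type $\mathsf a$ or $\mathsf d$. By (3), the probabilities of $(Y,F,T_{-i})=(y,f,\tau_{-i})$ jointly with $T_i=\mathsf d$ and with $T_i=\mathsf b$ are, up to a common factor,
$$\pi_i(\mathsf d)A_\omega(y_i)\qquad\text{and}\qquad\frac{\pi_i(\mathsf b)}q\sum_\sigma A_\omega(\sigma).$$
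Since $X_i=Y_i$ when $T_i=\mathsf d$, it follows that
$$\phi_i(Y,F)=\mathbb E\left[\mathbf 1[T_i=\mathsf d]\,\min\left(1,\frac{\pi_i(\mathsf b)}{\pi_i(\mathsf d)\,q\,p_\omega(X_i)}\right)\right],\tag{7}$$
where $\omega$ is the context under $(X,F,T)$. The right side involves only Alice's record and the types.

*Changing the types.* Apply Lemma 2 to $V=(X,F)$. Let $I$ be the set of positions changed from $\mathsf b$ to $\mathsf d$, so that $\mathbb E|I|=\phi$. For sent $i$, let $\omega_i$ be the context under $(X,F,T^i)$ and put
$$g_i=\big(\log(q\,p_{\omega_i}(X_i))\big)^+ .$$
For unsent $i$, put $g_i=0$.

We may evaluate (7) with $T^i$ in place of $T$. If $i\in I$, then $T^i_i=\mathsf d$ and $\pi_i(\mathsf b)\ge\theta$. Hence
$$\phi_i(Y,F)\ge\theta\,\mathbb E\big[\mathbf 1[i\in I]\,2^{-g_i}\big].\tag{8}$$
For unsent $i$, the type $T_i$ is independent of both records and the other types. Then $\phi_i(Y,F)=\phi_i(X,F)=\Pr[i\in I]$, and (8) again holds.

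*Bounding the $g_i$.* We claim that
$$\mathbb E\sum_{i\in I}g_i\le L+2N.\tag{9}$$
Let $I^+=\{i\in I:g_i>0\}$, let $D'$ be the sent part of $\mathsf d(T')$, and put
$$W=(T',X_{\mathsf{ab}(T')},F),\qquad J=(T,I^+).$$
Given $T'$, the variable $J$ takes at most $3^N$ values: each position is unchanged, in $I^+$, or changed and outside $I^+$. By Lemma 2, (6) holds for $T'$. Therefore
$$\mathsf H(X_{D'}\mid W,J)\ge\mathbb E|D'|\log q-L-2N.\tag{10}$$

Given $(W,J)$, define a distribution $Q$ on $\Sigma^{D'}$ as follows. First draw the symbols in $D'\setminus I^+$ uniformly. Then draw the symbols $i\in I^+$ in increasing order, each from $p_{\omega_i}$.

We check that $\omega_i$ is available when needed. The vector $T^i$ is determined by $T$ and $T'$. Every symbol in $\omega_i$ either occurs in $W$ or has its position in $D'$. A position $j\in I^+$ with $j>i$ still has type $\mathsf b$ in $T^i$, so its symbol does not occur in $\omega_i$.

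Entropy is at most cross-entropy, so
$$\mathsf H(X_{D'}\mid W,J)\le\mathbb E[-\log Q(X_{D'})]=\mathbb E|D'|\log q-\mathbb E\sum_{i\in I^+}g_i .$$
With (10), this proves (9).

Finally, sum (8) over $i$. The weights $\mathbf 1[i\in I]$ have total expected mass $\phi$, so Jensen's inequality and (9) give
$$\phi(Y,F)\ge\theta\phi\,2^{-(L+2N)/\phi}.\qquad∎$$

### A.4 Proof of Lemma 4

Apply Lemma 2 to Alice's record at the end of turn $m$, and put $W=(T',X_{\mathsf{ab}(T')},F)$. By (P2), $M$ is independent of $(T,T')$ given that record. So $(M,X,F,T')$ has the same law as $(M,X,F,T)$, and (4) gives
$$\mathsf H(M\mid W)\ge(1-\epsilon')\log|\mathcal M|-1 .$$

Let $S=\mathsf d(T)\cap\mathsf d(T')$. Then $\mathbb E|S|=\mathbb E|D|-\phi(X,F)$. Every position in $D\setminus S$ has type $\mathsf b$ in $T'$, so $(W,T,X_S)$ determines $(T,X_{\mathsf{ad}(T)},F)$. Also $\mathsf H(T\mid T')\le N$. By (5),
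$$\mathsf H(M\mid W)\le N+\mathbb E|S|\log q+\delta'\log|\mathcal M|+1 .$$
Comparing the two bounds and using (2) gives $\phi(X,F)\log q\le L+N$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5

We have $B_1\le2^N2^{\rho_wk_1N}$, which gives the first bound. For $j\ge2$,
$$s_j\le\big(\mathsf H(\eta_j)+\eta_j(k_j+1)\big)N+1 .$$
Since $\eta_2\le1/k_2$, we get $s_2\le3N+1$. For $j\ge3$, we have $\eta_j\le k_j^{-2}$ and $\mathsf H(\eta_j)\le2\sqrt{\eta_j}$, so $s_j\le4N/k_j+1$.

For $2\le j<m$, induction from $k_2\ge8$ gives $k_{j+1}>2^{(k_j-1)/2}\ge1.4k_j$. Thus $k_j\ge12\cdot1.4^{j-3}$ for $j\ge3$, and $\sum_{j\ge3}4/k_j<2$. ∎

### B.2 Proof of Lemma 6

Let $e_j$ be the difference of the current words in round $j$. It is independent of $h_j$ and $G_j$. Suppose its weight is at most $\eta_jN$, as is true for $j=1$.

The word $h_j(e_j)$ is then a candidate for $v_j$. Another candidate exists with probability at most $B_j2^{-s_j}\le2^{-\eta_jN}$.

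If $j<m$ and $v_j=h_j(e_j)$, an error survives exactly when it hashes to zero. The errors hash to zero independently, and the expected number that do so is at most $\eta_j\eta_{j+1}N$. By Hoeffding's inequality, this number exceeds $\eta_{j+1}N$ with probability at most $\exp(-2(1-\eta_j)^2\eta_{j+1}^2N)$. The claim about all the $v_j$ follows by induction.

Test (T1) fails with probability at most $B_12^{-s_1}$. Test (T2) fails with probability at most $2^N2^{-2N}$, by Section 5.2. When nothing fails, $Py+h_m^{-1}(v_m)=Px$, so Bob recovers $M$. ∎

### B.3 Proof of Lemma 7

Condition on Eve's coins, her observations in round 0, and all the random maps. These data are independent of $M$. They fix the error $e$ and the set $U$ of unread positions. The symbols $x_U$ remain uniform, and the other symbols of $x$ are fixed.

By linearity, each difference of syndromes depends only on $e$ and the maps. So the words $v_j$, the discarded sets and the test results are also fixed. Apart from the ciphertext, the rest of Eve's view is a function of $Ax$. Given $Ax$, the word $Px$ is uniform on a coset of $V_U$.

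If a test fails, no ciphertext is sent. If both pass and $\dim V_U\ge\ell+2N$, the ciphertext is uniform given $Ax$. In either case Eve's view is independent of $M$. We now show that this dimension bound holds whenever (T1) passes and only positions with $e_i\ne0$ are discarded.

*The dimension bound.* Choose a set $S^d$ of $\lceil dN\rceil$ untouched positions. Since $|U|\ge(c+d)N$, we can choose $S^c\subseteq U\setminus S^d$ of size $\lfloor cN\rfloor$. Consider the words $z$ supported in $S^c\cup S^d$ with $G_1h_1(z)=0$, and let $E$ be their projection to $\Sigma^{S^d}$. There are two bounds on the codimension of $E$.

- It is at most $k_1|S^d|$, because $E$ contains every word on $S^d$ that hashes to zero.
- It is at most $s_1-k_1|S^c|$. Indeed, $E$ is the preimage under $G_1h_1$ of the space $G_1h_1(\Sigma^{S^c})$. That space has dimension $k_1|S^c|$, by (T1) and $c\le\rho_w$.

Since $\rho_w-c=b$, Lemma 5 gives
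$$\dim E\ge(du-\mu k_1-2)N-k_1-1 .$$
The later syndromes impose at most $5N+m$ further linear equations. No position of $S^d$ is discarded, so the projection to $S^d$ factors through $P$. For large $N$, therefore,
$$\dim V_U\ge(du-\mu k_1-8)N\ge\ell+3N.\tag{11}$$
By Lemma 6, a position with $e_i=0$ is discarded with probability $2^{-\Omega(N)}$. This proves the first claim.

*Perfect secrecy.* We let Alice verify the discards. Exchange the speakers in rounds $1,\dots,m-1$, so that Bob is the listener of round $m-1$. Whoever discards position $i$ after round $j$ also names the first nonzero bit of the $i$th symbol of $v_j$.

Before round $m$, Bob sends one extra message. It contains his announcement for round $m-1$. For each discarded $i$, it also contains the named bit of $h_{j,i}(y_i)$, where $j$ is the first round in which $i$ was discarded. Alice adds a third test: each of these bits must differ from the corresponding bit of $h_{j,i}(x_i)$.

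The result of this test depends only on $e$ and the maps. It passes in the event of Lemma 6, and whenever it passes, only positions with $e_i\ne0$ have been discarded. Include the new bits in $A$. They add at most $N$ equations, so (11) still leaves dimension at least $\ell+2N$. Eve's view is now independent of $M$ in every case.

*Three message rounds.* If $\rho_r+\rho_w\ge1$, then $\mu=d$, and the first bound on the codimension of $E$ suffices. That bound does not involve $s_1$, so we may take $G_1$ to be the identity. Then $v_1=h_1(e)$ always. For $m=2$, only positions with $e_i\ne0$ are ever discarded, and secrecy is perfect without the extra message. ∎
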